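# Finiteness and Worst-Case Size of Gaussian Variational Estimates in Multidimensional Item Response Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimates of item discrimination can be infinite. The Gaussian variational EM (GVEM) algorithm of Cho, Wang, Zhang, and Xu places no prior or constraint on the item parameters, yet it converged in simulations where a likelihood-based algorithm often exploded. We ask whether GVEM can explode, and how large its estimates can be. We consider exploratory analysis of binary data in which no item is constant. For the multidimensional two-parameter logistic model, we prove that the variational bound always has a finite maximizer and that GVEM converges from every starting value. The maximizing discriminations have a ceiling that depends only on the test length $J$ and the dimension $K$. For $K=1$, the logarithm of the ceiling has exact order $\sqrt{J\log J}$. For every fixed $K\ge2$, it lies between constant multiples of $J/\log^3J$ and $J$. If the model is correct and there are at least $J$ persons, the expected logarithm of the largest maximizing discrimination is at most of order $K\log J$, whatever the true parameters. For the three-parameter model, we prove that a finite maximizer exists and that the discrimination iterates stay bounded.

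**Keywords:** Multidimensional IRT, Variational Inference, Heywood Case, EM algorithm

## 1 Introduction

Multidimensional item response theory (MIRT) describes the binary responses $Y_{ij}$ of $N$ persons to $J$ items through latent traits $\theta_i\in\mathbb R^K$. The multidimensional three-parameter logistic (M3PL) model is

$$P(Y_{ij}=1\mid\theta_i)=c_j+(1-c_j)\frac{\exp(\alpha_j^\top\theta_i-b_j)}{1+\exp(\alpha_j^\top\theta_i-b_j)},\tag{1}$$

and the two-parameter (M2PL) model is the case $c_j=0$. In exploratory analysis, $\theta_i\sim N(0,I_K)$ and the discrimination vectors $\alpha_j$ are unrestricted.

The marginal likelihood of this model need not have a maximizer. For example, suppose a test has two nonconstant items and each person gives the same answer to both. Every finite parameter value wastes probability on discordant answers, and the supremum is approached only as the discriminations diverge. This is the item response form of a Heywood case (Wang, De Boeck, & Yotebieng, 2023).

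The usual remedies change the optimization problem. Mislevy (1986) placed priors on the item parameters. Penalties that provably exclude boundary estimates are known for logistic regression (Kosmidis & Firth, 2021), mixed logistic regression (Sterzinger & Kosmidis, 2023), and linear factor analysis (Sterzinger, Kosmidis, & Moustaki, 2025). High-dimensional theory has been developed over bounded parameter sets for joint likelihood (Chen, Li, & Zhang, 2019) and for marginal likelihood (Cui & Xu, 2026).

Cho, Wang, Zhang, and Xu (2021) proposed the GVEM algorithm, which maximizes a lower bound built on the inequality of Jaakkola and Jordan (2000). Tipping (1999) had used the same inequality for a model without guessing. In the M3PL simulations of Cho et al., the Metropolis-Hastings Robbins-Monro algorithm failed to converge in roughly 30–45% of replications and exploded in a further 15–20%. GVEM converged in all of them. The closest earlier observations are that quadratic bounds can distort parameter estimates (Marlin, Khan, & Murphy, 2011) and that GVEM discriminations are biased (Ma, Ouyang, Wang, & Xu, 2024). These findings leave three questions open: (i) whether some data set makes GVEM explode; (ii) if none does, whether one bound serves for all samples; and (iii) how such a bound depends on test length and dimension.

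This paper answers the first question for the discriminations of both models, and the other two for the M2PL model. The worst case turns out to be very different with one factor and with two. Section 2 sets out the objective. Sections 3 and 4 state the results for the M2PL and M3PL models, and Section 5 discusses them. All proofs are in the Supplementary Material after the references.

## 2 The GVEM Objective

Throughout, the latent covariance is $I_K$ and the data satisfy

**(A1).** Every item has at least one correct and one incorrect response.

Write $\langle\cdot\rangle$ for the average over persons $i$. Person $i$ has variational distribution $N(\mu_i,\Sigma_i)$, and $\sigma_i^2$ is the smallest eigenvalue of $\Sigma_i$. Put

$$m_{ij}=\alpha_j^\top\mu_i-b_j,\qquad v_{ij}=\alpha_j^\top\Sigma_i\alpha_j,\qquad \xi_{ij}=(m_{ij}^2+v_{ij})^{1/2}.$$

The Kullback-Leibler divergence from the prior is $D_i=\frac12(\|\mu_i\|^2+\operatorname{tr}\Sigma_i-K-\log\det\Sigma_i)$, and $D=\langle D_i\rangle$. Let

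$$g(u)=\log\{2\cosh(\sqrt u/2)\}=\log2+\sum_{k\ge1}\log\Big\{1+\frac{u}{(2k-1)^2\pi^2}\Big\}.$$

This function is analytic for $u>-\pi^2$ and has $g''<0$. Also $0<g'\le1/8$ on $[0,\infty)$.

With local variational parameters $u_{ij}\ge0$, define $\tilde l_{ij}=(Y_{ij}-\frac12)m_{ij}-g(u_{ij})-g'(u_{ij})(\xi_{ij}^2-u_{ij})$. The lower bound per person, including its entropy terms, is

$$\Phi=\Big\langle\sum_j\Big[s_{ij}\Big\{\tilde l_{ij}+\log\frac{1-c_j}{s_{ij}}\Big\}+(1-s_{ij})\log\frac{c_j}{1-s_{ij}}\Big]\Big\rangle-D.$$

Here $s_{ij}$ is the variational probability that the response was not a guess, and $s_{ij}=1$ when $Y_{ij}=0$. In the M2PL model all $s_{ij}=1$ and the bracket is $\tilde l_{ij}$.

One GVEM iteration maximizes $\Phi$ once over each of the blocks $(\mu,\Sigma)$, $s$, $\alpha$, $b$, $c$, $u$, in that order. The blocks $s$ and $c$ are omitted for the M2PL model. These are the updates in Algorithms 1 and 2 of Cho et al. (2021). For $s$ we use the exact maximizer, which is prescribed by the display preceding their equation (19). With $\omega_{ij}=2g'(u_{ij})$, two of the updates are

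$$\Sigma_i^{-1}=I_K+\sum_js_{ij}\omega_{ij}\alpha_j\alpha_j^\top,\tag{2}$$

$$\big\langle s_{ij}\omega_{ij}(\Sigma_i+\mu_i\mu_i^\top)\big\rangle\alpha_j=\big\langle s_{ij}(Y_{ij}-\tfrac12+b_j\omega_{ij})\mu_i\big\rangle.\tag{3}$$

Maximizing out $u$ and $s$ gives

$$F=\Big\langle\sum_j\log\{c_jY_{ij}+(1-c_j)e^{l_{ij}}\}\Big\rangle-D,\qquad l_{ij}=(Y_{ij}-\tfrac12)m_{ij}-g(\xi_{ij}^2).\tag{4}$$

Every logarithm in (4) is nonpositive, so $\Phi\le F\le-D\le0$.

A *maximizer* is a global maximizer of $F$, with $c_j\in[0,1)$ in the M3PL model. A *stationary point* is a point where the gradient of $F$ in $(\alpha,b,\mu,\Sigma)$ vanishes. At such points we give $u$ and $s$ their optimal values, so that $\omega_{ij}=\tanh(\xi_{ij}/2)/(2\xi_{ij})$. We write $a_*=\max_j\|\alpha_j\|$.

**Proposition 1** *In either model, every stationary point satisfies $\langle\|\mu_i\|^2+\operatorname{tr}\Sigma_i\rangle=K$ and*

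$$\|\alpha_j\|\le4\sqrt K\,\langle s_{ij}\sigma_i\rangle^{-2},\qquad j=1,\dots,J.$$

A steep item therefore forces narrow variational distributions, and these are charged through $D$.

## 3 GVEM Estimates in the M2PL Model

### 3.1 Finiteness and Convergence

**Theorem 1** *For the M2PL model and any data satisfying (A1):*

*(a) A maximizer exists, and every maximizer has $a_*\le11\sqrt K\,4^J$.*

*(b) From every starting value, the GVEM iterates converge to a finite stationary point.*

**Remark 1** The theorem assumes nothing about how the data were generated. It covers duplicated items, perfect Guttman patterns, and overfitted dimensions.

### 3.2 Worst-Case Size

Define the *ceiling* $M(J,K)$ as the supremum of $a_*$ over all $N$, all $N\times J$ response matrices satisfying (A1), and all M2PL maximizers. It is finite by Theorem 1.

**Theorem 2** *There are absolute constants $C_1,C_2>0$ such that, for all large $J$,*

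$$C_1\sqrt{J\log J}\le\log M(J,1)\le C_2\sqrt{J\log J}.$$

*Moreover, for $K=1$ and $J\ge2$, every stationary point of the M2PL objective has $a_*\le\exp(C_2\sqrt{J\log J})$.*

**Theorem 3** *For each $K\ge2$ there is $C_K>0$ such that, for all large $J$,*

$$C_K\frac{J}{\log^3J}\le\log M(J,K)\le J\log4+\log(11\sqrt K).$$

**Remark 2** By Theorems 1 and 2, the unidimensional upper bound applies to the limit of the algorithm from any starting value.

**Remark 3** The rate in Theorem 2 can be understood informally as follows. A discrimination of size $e^L$ costs order $L$ in $D$. It can be worth this cost if persons are spread over $L$ geometrically shrinking scales. Each scale then has a fraction $1/L$ of the persons and $J/L$ items. An item that picks out so rare a group gains order $(\log L)/L$. The cost and the total gain balance when $L^2\asymp J\log L$.

**Remark 4** In two dimensions, a response matrix can force a ratio of distances to be squared repeatedly. This idea comes from Goodman, Pollack, and Sturmfels (1990), who constructed point configurations with doubly exponential spread. We give a self-contained version and show that GVEM maximizers must reproduce it. The example has only $O(\log J)$ persons for fixed $K$.

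### 3.3 Size Under a Correct Model

**Theorem 4** *Let $N\ge J\ge2$, and let the data follow a $K$-dimensional M2PL model with standard normal traits and arbitrary item parameters. Delete constant items and take any maximizer in dimension $K$, with $a_*=0$ if no item remains. Then $E\log(1+a_*)\le CK\log J$ for an absolute constant $C$.*

**Remark 5** The bound does not involve the true discriminations. It holds even when the item curves are arbitrarily close to step functions.

## 4 GVEM Estimates in the M3PL Model

With guessing, $F$ has unbounded flat directions, since an item can be explained entirely by $c_j$ while $b_j\to\infty$. The discriminations nevertheless remain under control. Let $q_j$ be the proportion of incorrect responses to item $j$.

**Theorem 5** *For the M3PL model and any data satisfying (A1):*

*(a) A maximizer exists, and every maximizer has $\|\alpha_j\|\le11\sqrt K\,q_j^{-2}\,4^{J/q_j}$ for all $j$.*

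*(b) From every starting value with all $c_j\in(0,1)$, the GVEM iterates of each $\alpha_j$ form a bounded sequence.*

**Remark 6** Part (b) concerns the full-data algorithm. It does not cover the subsampled version used in the M3PL simulations of Cho et al. (2021), and it does not assert convergence of the iterates.

## 5 Discussions

The lower bound maximized by GVEM excludes infinite discriminations without a prior, penalty, or constraint. This has two consequences for practice. First, convergence of GVEM is no evidence that the marginal likelihood has a finite maximizer, because for the M2PL model it occurs on every data set satisfying (A1). Second, at a fixed test length the M2PL maximizer cannot be consistent for discriminations above the ceiling, however large the sample.

The ceilings describe constructed worst cases and are far too large to serve as diagnostic cutoffs. Two questions remain open. One is to close the factor $\log^3J$ in Theorem 3. The other is whether the dependence on $q_j$ in Theorem 5 can be removed.

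## References

Attouch, H., Bolte, J., & Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, *137*, 91–129.

Chen, Y., Li, X., & Zhang, S. (2019). Joint maximum likelihood estimation for high-dimensional exploratory item factor analysis. *Psychometrika*, *84*, 124–146.

Cho, A. E., Wang, C., Zhang, X., & Xu, G. (2021). Gaussian variational estimation for multidimensional item response theory. *British Journal of Mathematical and Statistical Psychology*, *74*(S1), 52–85.

Cui, C., & Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Goldberg, P. W., & Jerrum, M. R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, *18*, 131–148.

Goodman, J. E., Pollack, R., & Sturmfels, B. (1990). The intrinsic spread of a configuration in $\mathbb R^d$. *Journal of the American Mathematical Society*, *3*, 639–651.

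Jaakkola, T. S., & Jordan, M. I. (2000). Bayesian parameter estimation via variational methods. *Statistics and Computing*, *10*, 25–37.

Kosmidis, I., & Firth, D. (2021). Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models. *Biometrika*, *108*, 71–82.

Ma, C., Ouyang, J., Wang, C., & Xu, G. (2024). A note on improving variational estimation for multidimensional item response theory. *Psychometrika*, *89*, 172–204.

Marlin, B. M., Khan, M. E., & Murphy, K. P. (2011). Piecewise bounds for estimating Bernoulli-logistic latent Gaussian models. In *Proceedings of the 28th International Conference on Machine Learning*.

Mislevy, R. J. (1986). Bayes modal estimation in item response models. *Psychometrika*, *51*, 177–195.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, *23*, 175–186.

Sterzinger, P., & Kosmidis, I. (2023). Maximum softly-penalized likelihood for mixed effects logistic regression. *Statistics and Computing*, *33*, 53.

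Sterzinger, P., Kosmidis, I., & Moustaki, I. (2025). Maximum softly penalised likelihood in factor analysis. arXiv:2510.06465.

Tipping, M. E. (1999). Probabilistic visualisation of high-dimensional binary data. In *Advances in Neural Information Processing Systems 11*.

Wang, S., De Boeck, P., & Yotebieng, M. (2023). Heywood cases in unidimensional factor models and item response models for binary data. *Applied Psychological Measurement*, *47*, 141–154.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, *133*, 167–178.

---

# Supplementary Material

The positive constants $C$ and $\epsilon$ may change from line to line. In Lemma 1 and Sections B and G they may depend on the data and on the initial value of the objective. In Section E they may depend on $K$. Elsewhere they are absolute.

## A Proposition 1 and Two Lemmas

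**Proof of Proposition 1.** The map $(\mu_i,\Sigma_i,\alpha_j)\mapsto(t\mu_i,t^2\Sigma_i,\alpha_j/t)$ changes only $D$. Differentiating at $t=1$ gives the identity.

Fix an item with $\alpha\ne0$ and drop the index $j$. Scaling $(\alpha,b)$ by $t$ scales both $m_i$ and $\xi_i$, so stationarity gives

$$\big\langle s_i\{(2Y_i-1)m_i-\xi_i\tanh(\xi_i/2)\}\big\rangle=0.$$

Put $\psi(\xi)=\xi e^{-\xi}$. Since $1-\tanh(\xi/2)\le2e^{-\xi}$,

$$\langle s_iv_i/(2\xi_i)\rangle\le\langle s_i(\xi_i-|m_i|)\rangle\le2\langle\psi(\xi_i)\rangle.$$

The Cauchy-Schwarz inequality then gives

$$\|\alpha\|^2\langle s_i\sigma_i\rangle^2\le\langle s_i\sqrt{v_i}\rangle^2\le4\langle\psi(\xi_i)\rangle\langle\xi_i\rangle.$$

For any two persons, $\psi(\xi_i)\xi_{i'}\le4e^{-2}+e^{-1}(\xi_{i'}-\xi_i)_+$. The average of $(\xi_{i'}-\xi_i)_+$ over ordered pairs is half the average of $|\xi_{i'}-\xi_i|$. It is therefore at most

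$$\big\langle\big|\xi_i-|b|\big|\big\rangle\le\|\alpha\|\big\langle(\|\mu_i\|^2+\operatorname{tr}\Sigma_i)^{1/2}\big\rangle\le\|\alpha\|\sqrt K.$$

Thus $\|\alpha\|^2\langle s_i\sigma_i\rangle^2\le16e^{-2}+4e^{-1}\sqrt K\|\alpha\|$. If $\|\alpha\|\ge1$, the right side is at most $4\sqrt K\|\alpha\|$. If $\|\alpha\|<1$, the claim holds because $\sigma_i\le1$ by (2). ∎

Since $D_i\ge-\frac12-\log\sigma_i$, Jensen's inequality gives $\langle\sigma_i\rangle\ge e^{-1/2-D}$. Applied only to the persons with $Y_{ij}=0$, it gives $\langle s_{ij}\sigma_i\rangle\ge q_je^{-1/2-D/q_j}$. As $4e<11$, every stationary point satisfies

$$\|\alpha_j\|\le11\sqrt K\,e^{2D}\quad\text{(M2PL)},\qquad\|\alpha_j\|\le11\sqrt K\,q_j^{-2}e^{2D/q_j}\quad\text{(M3PL)}.\tag{5}$$

**Lemma 1** *On a set $\{F\ge F_0\}$, each $(\mu_i,\Sigma_i)$ stays in a compact set with $\Sigma_i\succeq\epsilon I_K$, each $c_j\le1-\epsilon$, and*

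$$\epsilon\|\alpha_j\|^2\le C+b_j.\tag{6}$$

*In the M2PL model the set is compact.*

**Proof.** Every $D_i$ and every logarithm in (4) is at most $N|F_0|$ in absolute value. This gives the first claim. Now take a person with $Y_{ij}=0$. Both $\log(1-c_j)$ and $l_{ij}$ are bounded below. Since $g(\xi^2)\ge\xi/2$, we get $\xi_{ij}+m_{ij}\le C$. Hence

$$\epsilon\|\alpha_j\|^2\le v_{ij}\le C^2-2Cm_{ij}=C^2+2Cb_j-2C\alpha_j^\top\mu_i.$$

Absorbing the linear term proves (6). In the M2PL model, a person with $Y_{ij}=1$ gives $\epsilon\|\alpha_j\|^2\le C-b_j$ in the same way. Together these bound $(\alpha_j,b_j)$. ∎

For a matrix $m$ of logits, the *loss* of entry $(i,j)$ is $\log\{1+e^{-(2Y_{ij}-1)m_{ij}}\}$. Let $\mathcal L(m)$ be the sum of all losses divided by $N$.

**Lemma 2** *Let $m^0_{ij}=\alpha_j^{0\top}\theta_i^0-b_j^0$, where $\|\alpha_j^0\|\le B$ and $B\ge1$. Every M2PL maximizer satisfies*

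$$\mathcal L(m)+D\le\mathcal L(m^0)+\tfrac12\langle\|\theta_i^0\|^2\rangle+\tfrac K2\log(JB^2)+\tfrac18.$$

**Proof.** The left side is at most $-F$, because $g$ is increasing. Compare the maximizer with the point having item parameters $(\alpha^0,b^0)$, means $\theta_i^0$, and covariances $I_K/(JB^2)$. There $\sum_jv_{ij}\le1$. Since $g'\le1/8$, the value of $-F$ at that point is at most the right side. ∎

## B Proof of Theorem 1

Existence follows from Lemma 1. At $\alpha=b=\mu=0$ and $\Sigma_i=I_K$ we have $F=-J\log2$. Every maximizer therefore has $D\le J\log2$, and (5) proves (a).

For (b) we use the analytic case of Theorem 2.9 of Attouch, Bolte, and Svaiter (2013). Suppose $\Phi$ is real analytic near a compact set containing a sequence $z^t$, and

$$\Phi(z^{t+1})-\Phi(z^t)\ge\epsilon\|z^{t+1}-z^t\|^2,\qquad\|\nabla\Phi(z^{t+1})\|\le C\|z^{t+1}-z^t\|.$$

Then $z^t$ converges to a critical point of $\Phi$.

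Since $\Phi$ never decreases and $F\ge\Phi$, Lemma 1 confines all iterates, including those between block updates, to a compact set. This also bounds $u$, whose update is $u_{ij}=\xi_{ij}^2$. On this set $\omega_{ij}\ge\epsilon$, so $\Phi$ is uniformly strongly concave in each of the blocks $(\mu,\Sigma)$, $\alpha$, and $b$. Updating an entry $u$ to $u'$ gains

$$N^{-1}\{g(u)+g'(u)(u'-u)-g(u')\}\ge\epsilon(u'-u)^2.$$

This proves the first condition. Each block gradient vanishes just after its update and $\nabla\Phi$ is Lipschitz, which proves the second. At the limit $u_{ij}=\xi_{ij}^2$, so the gradients of $\Phi$ and $F$ in the other variables agree. ∎

## C Proof of Theorem 2: Upper Bound

The plan is to show that each scale between a power of $1/J$ and a power of $1/a_*$ must be occupied by enough persons and items, and then to count scales.

Take a stationary point with $K=1$ and ignore items with $\alpha_j=0$. The argument uses $J$ only as an upper bound on the number of items, so assume $J\ge144$. We may also assume $a_*\ge256J^2$. Put $\Lambda=12\log J$ and

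$$t_j=b_j/\alpha_j,\qquad r_{ij}=Y_{ij}-\tfrac12-\omega_{ij}m_{ij},\qquad h_{ij}=\omega_{ij}v_{ij},\qquad h_j=\langle h_{ij}\rangle.$$

Then $|r_{ij}|\le1$, and the stationarity equations are

$$\mu_i=\sum_j\alpha_jr_{ij},\qquad\sum_jh_{ij}=1-\sigma_i^2,\qquad\langle r_{ij}\rangle=0,\qquad\langle\alpha_jr_{ij}\mu_i\rangle=h_j.\tag{7}$$

Write $r=r'+r''$, where $r'=Y-\frac12-\frac12\tanh(m/2)$ is the ordinary logistic residual. We have

$$r'm\le J^{-3}\ \text{ if }|m|\ge\Lambda/2,\qquad\qquad0\le r''m\le h/2.\tag{8}$$

The first bound follows from $r'm\le|m|e^{-|m|}\le e^{-|m|/2}$. In the second, $r''m\ge0$ because $g'$ is decreasing. Also $\tanh(|m|/2)\le\tanh(\xi/2)$ gives $r''m\le\omega|m|(\xi-|m|)\le\omega v/2$.

By (7), $\langle r_{ij}m_{ij}\rangle=h_j$. Thus (8) gives $\langle r'_{ij}m_{ij}\rangle\ge0$, and so

$$\langle|r'_{ij}m_{ij}|\rangle\le2\langle(r'_{ij}m_{ij})_+\rangle.\tag{9}$$

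**Step 1: An inequality at one scale.** Fix a center $z$, and put $x_i=\mu_i-z$ and $\tau_j=t_j-z$. Call item $j$ *near* if $|\alpha_j\tau_j|\le\Lambda$, and *far* otherwise. Its scale is $\lambda_j=4\Lambda/|\alpha_j|$ if it is near and $\lambda_j=|\tau_j|$ if it is far. In both cases

$$|\tau_j|\le\lambda_j\le\max(|\tau_j|,4\Lambda/|\alpha_j|).\tag{10}$$

For $\rho>0$ let $\beta_j=\min(1,\rho/\lambda_j)$. Let $\kappa(y)=\min(y,1/y)^{1/2}$, with $\kappa(0)=0$. We claim that

$$\tfrac13\sum_j\beta_jh_j\le\rho+2J^{-2}+C\Lambda\,\big\langle\kappa(|x_i|/\rho)\big\rangle\sum_j\kappa(\lambda_j/\rho).\tag{11}$$

Let $\chi(x)$ be $x$ clipped to $[-\rho,\rho]$, and put $\Delta_j(x)=\beta_jx-\chi(x)$. By (7),

$$\sum_j\beta_jh_j=\langle\mu_i\chi(x_i)\rangle+\sum_jT_j,\qquad T_j=\langle\alpha_jr_{ij}\Delta_j(x_i)\rangle.$$

The first term is at most $\rho$, because $\langle\mu_i^2\rangle\le1$. It therefore suffices to prove

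$$T_j\le\tfrac23\beta_jh_j+2J^{-3}+C\Lambda\,\kappa(\lambda_j/\rho)\langle\kappa(|x_i|/\rho)\rangle.\tag{12}$$

*Near items.* If $|x|\ge\lambda_j$, then $\Delta_j(x)/x\in[0,\beta_j]$ and $|\tau_j|\le|x|/4$. So $\alpha_j\Delta_j(x)=\gamma m$ with $0\le\gamma\le\frac43\beta_j$, and $|m|\ge3\Lambda$. By (8), such a person contributes at most $\frac43J^{-3}+\frac23\beta_jh_{ij}$.

If $|x|<\lambda_j\le\rho$, then $\Delta_j(x)=0$. If $|x|<\lambda_j$ and $\rho<\lambda_j$, then

$$|\alpha_j\Delta_j(x)|\le4\Lambda\min(|x|,\rho)/\lambda_j\le4\Lambda\,\kappa(|x|/\rho)\kappa(\lambda_j/\rho).$$

Since $|r_{ij}|\le1$, this proves (12) for near items.

*Far items.* Here $\Delta_j(\tau_j)=0$, so $\alpha_j\Delta_j(x)=\gamma m$ with

$$\gamma=\beta_j-\frac{\chi(x)-\chi(\tau_j)}{x-\tau_j},$$

where we set $\gamma=0$ at $x=\tau_j$. The quotient lies in $[0,\min(1,2\beta_j)]$. Hence $|\gamma|\le\beta_j$, and $r''$ contributes at most $\beta_jh_j/2$ to $T_j$.

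Suppose $\lambda_j\le\rho/2$. Then $\gamma=0$ for $|x|\le\rho$. For other $x$ we have $0\le\gamma\le1$ and $|m|>\Lambda$. So $r'$ contributes at most $J^{-3}$.

Suppose instead that $\lambda_j>\rho/2$. By (8), (9), and $r'm\le1$, the contribution of $r'$ is at most

$$2J^{-3}+2\beta_j\langle1\{|m_{ij}|<\Lambda/2\}\rangle.$$

When $|m_{ij}|<\Lambda/2$ we have $\lambda_j/2<|x_i|<3\lambda_j/2$, and hence $\beta_j\le3\kappa(|x_i|/\rho)\kappa(\lambda_j/\rho)$. This completes (12) and (11).

**Step 2: Choice of the center.** Call an item *steep* if $|\alpha_j|\ge a_*^{1/4}$. Proposition 1 gives $\langle\sigma_i\rangle\le2a_*^{-1/2}$. Using $\omega_{ij}\le1/4$ and (7),

$$\sum_{j\text{ not steep}}h_j\le\big\langle\min(1,Ja_*^{1/2}\sigma_i^2/4)\big\rangle\le\tfrac12\sqrt J\,a_*^{1/4}\langle\sigma_i\rangle\le\tfrac14.$$

Also $\langle\sigma_i^2\rangle\le\langle\sigma_i\rangle\le1/4$. Define measures on the line by

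$$H=\sum_{j\text{ steep}}h_j\delta_{t_j},\qquad\nu=J^{-1}\sum_j\delta_{t_j}+N^{-1}\sum_i\delta_{\mu_i}.$$

By (7), $H(\mathbb R)\ge1/2$, while $\nu(\mathbb R)\le2$.

Some atom $z$ of $H$ satisfies $H(I)\ge\nu(I)/8$ for every closed interval $I$ centered at $z$. This is the covering argument behind the Hardy-Littlewood maximal inequality. If no such atom existed, we could cover the atoms by violating intervals. A minimal subcover covers each point at most twice, which would give $H(\mathbb R)<2\nu(\mathbb R)/8\le1/2$. Fix such a center $z$.

**Step 3: Counting scales.** Let $\mathcal N$ be the set of integers $n$ with $4\Lambda a_*^{-1/4}\le e^{-n}\le J^{-2}$. Put

$$V_n=\nu([z-e^{-n},z+e^{-n}]),\qquad P_n=J^{-1}\sum_j\kappa(e^n\lambda_j)+\langle\kappa(e^n|x_i|)\rangle.$$

The sequence $V_n$ is nonincreasing and lies in $[1/J,2]$. Take $\rho=e^{-n}$ with $n\in\mathcal N$. By (10), steep items with $|\tau_j|\le\rho$ have $\beta_j=1$. So (11) gives $V_n/24\le3J^{-2}+C\Lambda JP_n^2$. Since $J\ge144$, it follows that

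$$P_n\ge\epsilon\sqrt{V_n/(\Lambda J)}.\tag{13}$$

Split $\mathcal N$ into $O(\log J)$ runs, on each of which $V_n\in(V,2V]$ for a different power of two $V\le1$. Consider a run that starts at $n_0$.

The terms of $P_n$ whose $\lambda_j$ or $|x_i|$ exceeds $e^{-n_0}$ sum to at most $2e^{-(n-n_0)/2}$. By (13), this is at most $P_n/2$ once $n\ge n_0+C\log J$. By (10), the other terms have total weight at most $V_{n_0}\le2V$. Since $\sum_{n\in\mathbb Z}\kappa(e^ny)\le6$, their sum over all $n$ is at most $12V$.

Comparison with (13) shows that the run has length at most $C\log J+C\sqrt{\Lambda JV}$. Summing over runs gives

$$\tfrac14\log a_*-C\log J\le|\mathcal N|\le C\log^2J+C\sqrt{J\log J}.\qquad∎$$

## D Proof of Theorem 2: Lower Bound

Let $J$ be large, $L=\lfloor10^{-3}\sqrt{J\log J}\rfloor$, and $R=\lfloor J/(2L)\rfloor$.

**The data.** There are $N=2L$ persons. Of these, $L$ *background* persons answer every item incorrectly. The rest are numbered $1,\dots,L$.

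- For $1\le k<L$, there are $R$ copies of *link* $k$. Person $i$ answers it correctly exactly when $i=k+1$, or when $i\le k$ and $i\equiv k\pmod2$.
- The other items are copies of two *parity* items, with at least $J/5$ copies of each. One is answered correctly by exactly the even persons, and the other by exactly the odd persons.

**A comparison fit.** Place the background at $0$ and person $i$ at $\theta_i^0=(-32)^{-i}$. Give the parity items the logits $(\pm2\cdot32^L\theta-1)\log J$. Together they contribute at most $1$ to $\mathcal L$. Give link $k$ the logit

$$\frac{\log L}{1-32^{-2}}\Big(\frac{\theta}{\theta_k^0}-1\Big).$$

Person $k$ has logit $0$, and person $k+1$ has logit $-\frac{32}{31}\log L$. Everyone else has a logit of the correct sign and of size at least $\log L$. Summed over persons, the loss of one link is therefore at most $\frac{32}{31}\log L+4$.

Apply Lemma 2 with $B=2\cdot32^L\log J$. For large $J$, every maximizer has total loss

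$$N\mathcal L(m)\le RL\big(\tfrac{32}{31}\log L+4\big)+8L^2\le1.04\,RL\log L.\tag{14}$$

**Parity determines the side.** Take a maximizer. The background persons solve the same optimization problem, so we may give them a common variational distribution, with mean $\mu_0$. Put $x_i=\mu_i-\mu_0$.

Select the copy of each parity item with the least loss. By (14), these two copies have combined loss at most $3\log L$. Both therefore have logit at most $-1$ at $\mu_0$. Moreover, at most $5\log L$ of their logits are zero or of the wrong sign.

Call a numbered person *regular* if the selected item of that person's parity has a positive logit there. All but $5\log L$ numbered persons are regular, and regular persons have $|x_i|\ge1/a_*$. Regular persons of equal parity lie on the same side of $\mu_0$.

The two parities lie on opposite sides. Otherwise, take the regular person nearest $\mu_0$. The selected item of that person's parity would be positive at every regular person, making at least $L/2-1-5\log L$ errors.

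**Links force geometric spacing.** Call $k\in\{3,\dots,L-1\}$ *admissible* if persons $k-2$, $k$, and $k+1$ are regular. At least $0.99L$ indices are admissible. Let

$$d_k=\min\{|x_i|:i\le k,\ i\equiv k\ (\mathrm{mod}\ 2),\ i\text{ regular}\}.$$

Consider any copy of an admissible link $k$. Orient the line so that $x_k>0$, and write its logit as $-w+\gamma x$. There are three cases.

- If $w<0.99\log L$, the background loss is at least $L\log(1+L^{-0.99})\ge2\log L$.
- If $w\ge0.99\log L$ and $\gamma\le0$, persons $k-2$ and $k$ together lose at least $2w$.
- If $w\ge0.99\log L$ and $\gamma>0$, the person attaining $d_k$ and person $k+1$ together lose at least
$$(w-\gamma d_k)_++w+\gamma|x_{k+1}|\ge w\{1+\min(1,|x_{k+1}|/d_k)\}.$$

Call an admissible $k$ *good* if $|x_{k+1}|\le d_k/2$. Every copy of an admissible link loses at least $0.99\log L$, and at least $1.5$ times that amount if $k$ is not good. If $n'$ admissible indices are not good, (14) gives $0.99(0.99L+n'/2)\le1.04L$. Thus $n'\le0.13L$, and at least $0.86L$ indices are good.

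It follows that for at least $L/3$ odd indices $k$, both $k$ and $k+1$ are good. For each of these, $d_{k+2}\le d_{k+1}/2\le d_k/4$. Along odd indices $d_k$ is nonincreasing. Its finite values lie in $[1/a_*,2\sqrt N]$, because $\mu_i^2\le N$ by Proposition 1. Hence $a_*\ge4^{L/3}/(2\sqrt N)$. ∎

## E Proof of Theorem 3

**A planar configuration.** Given a triangle $E_0E_1E_2$, a point with barycentric coordinates $(p_0,p_1,p_2)$ and $p_0>0$ has *chart coordinates* $x=p_1/p_0$ and $y=p_2/p_0$. Write $\varrho=x/y$. We use points $O,P,U,V,W_0$, and points $S_k,T_k,W_{k+1}$ for $0\le k<n$. They all have $p_0>0$ and satisfy the following conditions.

1. All chart coordinates are positive, except that $x(U)<0$ and $y(V)<0$.
2. We have $y(U)<y(O)$, $x(V)<x(W_0)$, $x(O)<x(P)$, and $y(W_0)<y(P)$. In the chart, $P$ lies below the line $UV$.
3. For each $k$, we have $y(S_k)>y(O)$ and $x(T_k)<x(O)$. Both $\varrho(S_k)$ and $\varrho(T_k)$ exceed $\varrho(W_k)$. Also $x(W_{k+1})>x(S_k)$ and $y(W_{k+1})<y(T_k)$.

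All these requirements are determined by the signs of $3\times3$ determinants of barycentric coordinates. They therefore depend only on the orientations of triples, up to a global reversal.

The function $x/x(V)+y/y(U)$ is less than $1$ at $U$ and at $V$. The point $P$ lies vertically below the segment $UV$, so the function is less than $1$ at $P$ too. Condition 2 then gives

$$\frac{x(O)}{x(W_0)}+\frac{y(W_0)}{y(O)}<1.$$

The product of these two terms is less than $1/4$, so $\varrho(W_0)/\varrho(O)>4$. Condition 3 gives $\varrho(W_{k+1})>x(S_k)/y(T_k)>\varrho(W_k)^2/\varrho(O)$. Consequently

$$\varrho(W_n)/\varrho(O)>4^{2^n}.\tag{15}$$

To realize the conditions, take the triangle with vertices $(0,0),(1,0),(0,1)$. Let $w_0=100$ and $w_{k+1}=6400w_k^2$, and use the chart coordinates

$$O=(1,100),\quad P=(2,2),\quad U=(-1,50),\quad V=(50,-1),\quad W_0=(100,1),$$

$$S_k=(400w_k,200),\qquad T_k=\Big(\frac12,\frac1{4w_k}\Big),\qquad W_{k+1}=\Big(800w_k,\frac1{8w_k}\Big).$$

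The corresponding planar points $(x,y)/(1+x+y)$ are bounded and have rational coordinates with $O(2^n)$ bits. Moving them by at most $2^{-C2^n}$ therefore preserves every nonzero orientation. Move them one at a time to a grid of mesh $2^{-C'2^n}$, avoiding the $O(n^2)$ lines through earlier points. This is possible for a large integer $C'$, since a line meets at most $q$ points of a $q\times q$ grid.

Including the triangle, we obtain a set $\mathcal Z$ of $3n+8$ points with no three collinear. Each point is at distance at least $2^{-C2^n}$ from each line through two others. Every linearly separable labeling of $\mathcal Z$ can thus be realized with logits of size at least $\log J$ and slope at most $2^{C2^n}\log J$. There are $O(n^2)$ such labelings.

**The data.** The persons are the pairs $(Z,\zeta)$ with $Z\in\mathcal Z$ and $\zeta\in\{-1,1\}^{K-2}$, so $N\le Cn$. There is one *planar* item type for each nonconstant separable labeling of $\mathcal Z$. There is also one *extra* type for the sign of each coordinate of $\zeta$. Divide the $J$ items as evenly as possible among the types.

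Lemma 2, with $\theta^0=(Z,\zeta)$, gives $\mathcal L(m)\le C(2^n+\log J)$ at every maximizer. On the other hand, if every copy of some type had an entry with $(2Y_{ij}-1)m_{ij}<1$, then $\mathcal L(m)\ge\epsilon J/n^3$.

Choose $n$ maximal with $2^n\le\epsilon'J/\log^3J$, for a sufficiently small $\epsilon'$ depending on $K$. For large $J$ the two bounds are incompatible. We can therefore select a copy of each type with $(2Y_{ij}-1)m_{ij}\ge1$ for all $i$.

**Reduction to a plane.** The selected extra logits take all $2^{K-2}$ sign patterns, so their slopes are linearly independent. Their common zero set is a plane.

For each $Z$, the convex hull of the means $\mu_{(Z,\zeta)}$ contains a point $\hat Z$ of this plane. To find it, take the zero of the first extra logit on each segment joining two persons who differ only in $\zeta_1$. Then repeat with the resulting points for $\zeta_2$, and so on. By convexity, every selected planar logit has the correct sign and size at least $1$ at $\hat Z$. Proposition 1 gives $\|\hat Z\|^2\le NK$.

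**The fit preserves orientations.** Take four points of $\mathcal Z$, with affine dependence $\gamma$. All entries of $\gamma$ are nonzero. Every sign pattern on these points other than $\pm\operatorname{sign}\gamma$ is produced by an affine function. The same patterns are therefore produced by affine functions on the four fitted points.

A nonzero affine dependence $\hat\gamma$ of the fitted points cannot agree weakly with such a pattern, because $\sum\hat\gamma_kf(\hat Z_k)=0$ for every affine $f$. A vector with a zero entry agrees weakly with two patterns that are not opposite. Hence $\hat\gamma$ has no zero entry and $\operatorname{sign}\hat\gamma=\pm\operatorname{sign}\gamma$.

The entries of a dependence are proportional to the alternately signed areas of the four triangles. So the four orientations are all preserved or all reversed. Any two triples are connected by a chain of such quadruples. Thus the fitted points satisfy conditions 1–3, and hence (15).

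**Conclusion.** In any fitted triangle, a selected item separates each vertex from the other two. Each vertex is therefore at distance at least $2/a_*$ from the opposite segment. Using the altitude on the longest side, the area is at least $2/a_*^2$. It is also at most $2NK$.

Each value of $\varrho$ is a ratio of two such areas, so (15) gives $4^{2^n}<(NKa_*^2)^2$. Hence $\log a_*\ge\epsilon J/\log^3J$ for large $J$. The upper bound is Theorem 1(a). ∎

## F Proof of Theorem 4

Let $m^*$ be the matrix of true logits. Obtain $m^0$ by multiplying each true $(\alpha_j,b_j)$ with $\|\alpha_j\|>J$ by $J/\|\alpha_j\|$. For a changed item, the loss of an entry increases by at most $e^{-|m^0_{ij}|}$. This has expectation at most $1/J$, because $m^0_{ij}$ is normal with standard deviation $J$. So $E\mathcal L(m^0)\le E\mathcal L(m^*)+1$.

Let $\mathcal L_{\min}$ be the infimum of $\mathcal L$ over all $N\times J$ matrices of the form $\alpha_j^\top\theta_i-b_j$. Constant items can be fitted with arbitrarily small loss, so the fitted loss on the retained items is at least $\mathcal L_{\min}$. Lemma 2 gives

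$$ED\le E\{\mathcal L(m^*)-\mathcal L_{\min}\}+CK\log J.$$

Let $p_m$ be the law of independent responses with logits $m$. By Jensen's inequality given the traits, the expectation on the right is at most $N^{-1}\log S$. Here $S=\sum_Y\sup_mp_m(Y)$ is the sum introduced by Shtarkov (1987).

We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995). It states that $n\ge d$ polynomials of degree at most two in $d$ real variables take at most $(16en/d)^d$ sign patterns in $\{-,0,+\}^n$. Apply it to

$$\alpha_j^\top\theta_i-b_j-\operatorname{logit}(k/J),\qquad1\le k<J.$$

There are $d=NK+J(K+1)\le3NK$ variables, and we may repeat polynomials so that $n=dJ^2$.

Within one sign pattern, each success probability is confined to an interval of length $1/J$. That pattern therefore contributes at most $(1+1/J)^{NJ}\le e^N$ to $S$. Thus $S\le e^N(16eJ^2)^{3NK}$ and $ED\le CK\log J$. The theorem follows from (5). ∎

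## G Proof of Theorem 5

**(a)** Take a maximizing sequence. By Lemma 1, pass to a subsequence on which $\mu$, $\Sigma$, and $c$ converge, and on which each $(\alpha_j,b_j)$ either converges or has $b_j\to+\infty$.

In the latter case, (6) gives $m_{ij}\to-\infty$ for every $i$. Since $l_{ij}\le m_{ij}$ when $Y_{ij}=1$, the contribution of item $j$ to $F$ has limit superior at most

$$\sup_c\{(1-q_j)\log c+q_j\log(1-c)\}=(1-q_j)\log(1-q_j)+q_j\log q_j.$$

This value is attained at $\alpha_j=0$, $c_j=0$, $b_j=\operatorname{logit}q_j$. Substituting these values for every such item yields a convergent maximizing sequence, so a maximizer exists. Every maximizer has $D\le J\log2$, as in Section B, and (5) gives the bound.

**(b)** Along the algorithm, $\Phi$ is nondecreasing and $\Phi\le F\le0$. Lemma 1 therefore applies after every update, and the gains tend to zero. Uniform strong concavity in $(\mu,\Sigma)$ shows that the change in this block between successive iterations also tends to zero.

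Fix an item and drop its index. Consider iteration $t\ge2$, just before the update of $\alpha$ to $\alpha^+$. Let $\mu_i^-$ be the means from the previous iteration, and put

$$G_t=\sum_{i:Y_i=0}\mu_i\mu_i^\top,\qquad Q_t=G_t+\sum_{i:Y_i=0}\Sigma_i.$$

By Lemma 1, the eigenvalues of $Q_t$ are bounded above and away from zero, and $0\preceq G_t\preceq(1-\epsilon)Q_t$. Also $Q_t-Q_{t-1}\to0$. Fix a large constant $b_0$.

If $b\le b_0$, then (6) bounds $\alpha$ and $b$, and hence $u$. The persons with $Y_i=0$ keep the matrix in (3) uniformly positive definite. So $\|\alpha^+\|\le C$.

If $b>b_0$, then $\|\alpha\|^2\le Cb$. The last update of $u$ gave $\sqrt{u_i}=b-\alpha^\top\mu_i^-+O(1)$, so

$$2b\,\omega_i=1+\alpha^\top\mu_i^-/b+O(1/b).$$

For $Y_i=1$ we have $\tilde l_i\le l_i\le m_i\le-b/2$. The lower bound on $F$ then keeps $c$ away from zero, and

$$s_i=\frac{(1-c)e^{\tilde l_i}}{c+(1-c)e^{\tilde l_i}}=O(e^{-b/2}).$$

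Multiply (3) by $2bN$ and use $\mu_i-\mu_i^-\to0$. As $t\to\infty$, we obtain

$$\{Q_t+O(b^{-1/2})\}\alpha^+=G_t\alpha+o(1)\|\alpha\|+O(1).$$

Since $b^{-1/2}\|\alpha\|$ is bounded, this gives $\alpha^+=Q_t^{-1}G_t\alpha+o(1)\|\alpha\|+O(1)$.

The map $Q_t^{-1}G_t$ contracts the norm $\|x\|_t=(x^\top Q_tx)^{1/2}$ by the factor $1-\epsilon$. Successive norms differ by a factor $1+o(1)$. In both cases, for all large $t$,

$$\|\alpha^+\|_t\le(1-\epsilon/2)\|\alpha\|_{t-1}+C.$$

The discrimination iterates are therefore bounded. ∎
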